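# Ising Positional Encodings Identify All Large Strongly Regular Graphs and All Large Graphs Without Near-Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising positional encodings place one qubit on each node of a graph and alternate the Ising interaction with global pulses. We prove that they are complete on a broad class of graphs, with no ancilla, local addressing or training. Suppose that the degrees of a large $n$-vertex graph, and the symmetric differences of its neighborhoods, all have size at least $n^{\varepsilon}$. At polynomial depth and random angles, the total occupation then separates the graph from every non-isomorphic graph of the same order, and the node occupations separate exactly its automorphism orbits. Under a similar condition on four neighborhoods, we prove Szegedy's conjecture that QAOA energies determine a connected graph. Both models identify every sufficiently large strongly regular graph, which no fixed level of the Weisfeiler-Leman hierarchy does.

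## 1 Introduction

Graph transformers learn about the topology of their input through positional encodings (PEs). An ideal PE gives two nodes the same value only when an automorphism maps one to the other, and gives two graphs the same value only when they are isomorphic. Random walks and spectral invariants fall short of this, and strongly regular graphs (SRGs) are the standard examples on which they fail.

Thabet et al. (2024) proposed PEs measured on a quantum system whose interactions follow the edges of the graph. They proved that one Ising layer cannot separate SRGs with equal parameters, and observed that two layers separate two families on 25 and 26 vertices. They left open what more layers achieve. For the closely related MaxCut circuit, Szegedy (2019) had conjectured that the energy at random angles separates any two non-isomorphic graphs.

The difficulty is a lack of memory and of control. A node holds one qubit, which is too little for an identifier, and all nodes receive the same pulse. This work overcomes both restrictions whenever the neighborhoods of the graph are well separated.

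Sec. 2 reviews earlier results and lists the contributions. Sec. 3 defines the encodings and outlines the method. Sec. 4 states the theorems, whose proofs are in the appendix.

## 2 Related works and contributions

### 2.1 The WL test and random features

Expressiveness is usually measured against the Weisfeiler-Leman (WL) hierarchy. General graphs can require linear dimension (Cai et al., 1992), and the worst case for SRGs is $\Theta(\log n)$ (Dbouk et al., 2026). Random node features escape the hierarchy, but give up exact invariance (Abboud et al., 2021). Breaking symmetry at random also underlies the smoothed analysis of color refinement (Anastos et al., 2024). We use this idea inside the proof only. For fixed angles, our features are exactly invariant.

### 2.2 Quantum dynamics for distinguishing graphs

Interacting quantum walks (Gamble et al., 2010) and annealers (Hen & Young, 2012) separate many small SRGs numerically. Walks separate certain Cai-Fürer-Immerman graphs (Kasture et al., 2025), and Roldan (2026) treats SRGs of prime order. No fixed number of walkers separates all graphs (Smith, 2010).

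Earlier completeness results use further resources. Brádler et al. (2021) use bosonic modes, and Mernyei et al. (2022) use a growing number of qubits per node. Djellabi & Henry (2026) separate orbits starting from a random automorphism-invariant state. They note that this state depends on the graph, and that their theorem does not cover $|0\cdots0\rangle$.

Beasley & Montanaro (2026) recover the labeled adjacency matrix from node-resolved samples, and list the energy conjecture as open. Lie-algebraic splitting arguments give individual control of the qubits on almost all graphs (Mao et al., 2025), but start from irregular degrees. Even asymmetric graphs need not be controllable (Gargiulo et al., 2026).

### 2.3 Contributions

We prove completeness with one qubit per node and a fixed product initial state, for an explicit class of graphs and for all large SRGs. The proof has two new ingredients. The first is an exact way to obtain diagonal observables from global operators, using the stabilizers of a graph state (Hein et al., 2004). The second is an isolation lemma in the spirit of Mulmuley et al. (1987) and Röglin & Teng (2009). It uses one random bit per element and fails with superpolynomially small probability.

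## 3 Methods

### 3.1 Ising encodings

Let $G=(V,E)$ be a simple graph with $n$ vertices, adjacency matrix $A$, neighborhoods $\mathcal N(v)$ and degrees $d_v$. Write $X_v,Y_v,Z_v$ for the Pauli operators and $\hat n_v=(1-Z_v)/2$. The state at depth $p$ is

$$|\psi_G(\boldsymbol\theta)\rangle=\prod_{k=1}^p\left(e^{-i\theta_kH_M}e^{-it_kH_G}\right)e^{-i\theta_0H_M}|\psi_0\rangle,\qquad \boldsymbol\theta=(\theta_0,t_1,\theta_1,\dots,t_p,\theta_p).$$

**Occupation model.** These are the Hamiltonians for which Thabet et al. analyze a single layer:

$$H_G=\sum_{uv\in E}\hat n_u\hat n_v+\sum_v\hat n_v,\qquad H_M=\sum_vY_v,\qquad|\psi_0\rangle=|0\rangle^{\otimes n}.$$

The encoding of node $v$ is $f_{G,v}(\boldsymbol\theta)=\langle\hat n_v\rangle$. The graph feature is $f_G=\sum_vf_{G,v}$.

**MaxCut model.** Here $H_G=\sum_{uv\in E}Z_uZ_v$, $H_M=\sum_vX_v$, $|\psi_0\rangle=|+\rangle^{\otimes n}$ and $f_G=\langle H_G\rangle$. Up to rescaled angles, Szegedy's energy is $(|E|+f_G)/2$. Since $f_G(0)=0$, equal energy functions give equal functions $f_G$.

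### 3.2 Near-twins

**Definition 3.1.** The $r$-wise separation of $G$ is

$$\delta_r(G)=\min\big\{|\operatorname{supp}Ax| : x\in\{-1,0,1\}^V,\ 1\le|\operatorname{supp}x|\le r\big\}.$$

Thus $\delta_2$ is the minimum of all degrees and all sizes $|\mathcal N(u)\triangle\mathcal N(v)|$ with $u\neq v$. If all degrees are at least $d$ and any two vertices have at most $d/4$ common neighbors, then $\delta_4\ge d/4$.

### 3.3 Reading a graph with global operators

Identify basis states with subsets $S\subseteq V$. An Ising pulse turns $\sum_vZ_v$ into a sum of operators, each of which flips one whole neighborhood. Apply this sum twice to a sparse set $S$ and require the particle number to return to $|S|$. Two different neighborhoods would leave many extra particles, so both applications must act at the same vertex. The flipped neighborhood therefore serves as a pointer.

This pointer gives access to the histogram of the local fields created by $S$. For a random $S$, flipping different vertices changes the histogram in different ways. These changes act as names for the vertices, and allow the edges to be read one at a time.

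## 4 Theory

The proofs of all statements in this section are in Appendix B.

### 4.1 Ising encodings on graphs without near-twins

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $\varepsilon>0$, let $n\ge n_0(\varepsilon)$ and let $p\ge n^C$. For Lebesgue-almost every $\boldsymbol\theta$, the following hold for all graphs $G,G'$ on $n$ vertices.

1. In the occupation model, if $\delta_2(G)\ge n^\varepsilon$ and $f_G(\boldsymbol\theta)=f_{G'}(\boldsymbol\theta)$, then $G\cong G'$.
2. In the MaxCut model, if $G$ is connected, $\delta_4(G)\ge n^\varepsilon$ and $f_G(\boldsymbol\theta)=f_{G'}(\boldsymbol\theta)$, then $G\cong G'$.
3. In the occupation model, if $\delta_2(G)\ge n^\varepsilon$ and $f_{G,u}(\boldsymbol\theta)=f_{G,u'}(\boldsymbol\theta)$, then an automorphism of $G$ maps $u$ to $u'$.

Nothing is assumed about $G'$, and one random choice of angles serves all graphs at once. The converses hold by equivariance.

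### 4.2 Ising encodings on SRGs

A $k$-regular graph is strongly regular with parameters $(n,k,\lambda,\mu)$ if

$$A^2=(k-\mu)I+(\lambda-\mu)A+\mu\mathbf 1\mathbf 1^{T}.\tag{1}$$

**Theorem 4.2.** For all sufficiently large $n$, the three conclusions of Theorem 4.1 hold for every strongly regular graph $G$, with no hypothesis on separation or connectivity.

### 4.3 Relationship with the WL test

**Proposition 4.3.** Fix $0<\varepsilon<1$. For arbitrarily large $n$, the connected $n$-vertex graphs with $\delta_4\ge n^\varepsilon$ include non-isomorphic pairs of each of the following kinds:

1. pairs that WL separates only in dimension $\Omega(n^{1-\varepsilon})$;
2. pairs with different spectra that $f_G$ separates, in either model, only at depth $\Omega(n^{1-\varepsilon})$.

By the first item, Theorem 4.1 reaches far beyond any fixed WL level. By the second, its depth must grow polynomially, and $p$ layers do not dominate the $p$-dimensional WL test.

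### 4.4 Discussion

The theorems concern exact expectation values and give no polynomial bound on the number of shots. The constants $C$ and $n_0$ are not optimized. Szegedy's conjecture is not settled here for all graphs. In particular, graphs of bounded degree lie outside Theorem 4.1.

## 5 Conclusion

One Ising layer sees only the parameters of a strongly regular graph, while polynomially many layers determine every large one. The same holds for all large graphs with well-separated neighborhoods, using one qubit per node and untrained global pulses. The main remaining questions are the treatment of near-twins and the size of the measured gaps.

## References

- Abboud, Ceylan, Grohe, Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Anastos, Kwan, Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
- Beasley, Montanaro. Testing graph isomorphism using simple quantum circuits. arXiv:2610.19962, 2026.
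- Brádler, Friedland, Izaac, Killoran, Su. Graph isomorphism and Gaussian boson sampling. Special Matrices 9, 2021.
- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
- Dbouk, Germany, Mouawad, Najem. Probing the symmetries of strongly regular graphs and a resolution of two conjectures of Babai. arXiv:2612.24914, 2026.
- Djellabi, Henry. On the expressive power of the transverse-field Ising model for graph learning. arXiv:2608.17750, 2026.
- Gamble, Friesen, Zhou, Joynt, Coppersmith. Two-particle quantum walks applied to the graph isomorphism problem. Phys. Rev. A 81, 2010.
- Gargiulo, Menta, Giovannetti, Zeier. Obstructions to universality in globally controlled qubit graphs. arXiv:2604.18699, 2026.
- Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 1960.
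- Hein, Eisert, Briegel. Multiparty entanglement in graph states. Phys. Rev. A 69, 2004.
- Hen, Young. Solving the graph isomorphism problem with a quantum annealer. arXiv:1207.1712, 2012.
- Kasture, Acheche, Henriet, Henry. Multiparticle quantum walks for distinguishing hard graphs. arXiv:2501.03683, 2025.
- Mao, Yuan, Allcock, Zhang. QAOA-MaxCut has barren plateaus for almost all graphs. Preprint, 2025.
- Mernyei, Meichanetzidis, Ceylan. Equivariant quantum graph circuits. ICML, 2022.
- Mulmuley, Vazirani, Vazirani. Matching is as easy as matrix inversion. Combinatorica 7, 1987.
- Neumaier. Strongly regular graphs with smallest eigenvalue $-m$. Arch. Math. 33, 1979.
- Röglin, Teng. Smoothed analysis of multiobjective optimization. FOCS, 2009.
- Roldan. The quantum walk characteristic polynomial distinguishes all strongly regular graphs of prime order. arXiv:2604.01507, 2026.
- Sabidussi. Graph multiplication. Math. Z. 72, 1960.
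- Seidel. Strongly regular graphs with $(-1,1,0)$ adjacency matrix having eigenvalue 3. Linear Algebra Appl. 1, 1968.
- Smith. $k$-boson quantum walks do not distinguish arbitrary graphs. arXiv:1004.0206, 2010.
- Szegedy. What do QAOA energies reveal about graphs? arXiv:1912.12277, 2019.
- Thabet, Djellabi, Sokolov, Kasture, Henry, Henriet. Quantum positional encodings for graph neural networks. ICML, 2024.
- Whitney. Congruent graphs and the connectivity of graphs. Amer. J. Math. 54, 1932.

## Appendix A. Methods

Throughout, $n$ is sufficiently large. We set $r=2$ in the occupation model and $r=4$ in the MaxCut model.

### A.1 From features to moments

Conjugate the MaxCut model by a Hadamard gate on every qubit. Write basis states as $|S\rangle$ with $S\subseteq V$, so that both models start from $|\emptyset\rangle$. Let $X_T=\prod_{v\in T}X_v$, define $Z_T$ likewise, and put

$$N=\sum_v\hat n_v,\qquad J=\sum_{uv\in E}X_uX_v,\qquad X=\sum_vX_v,\qquad\omega(B)=\langle\emptyset|B|\emptyset\rangle.$$

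The MaxCut model now has $H_G=J$ and $H_M=n-2N$. Its *generators* are $N,J$. The generators of the occupation model are $N,J,X$. Two graphs are *$D$-equivalent* if $\omega$ agrees on all words of length at most $D$ in the generators.

By interpolation on their integer spectra, all functions of $N$ and all functions of $J$ are polynomials of degree at most $n^2$. This includes the projector $P_t$ onto $N=t$.

**Lemma A.1.** There is an absolute $c>0$ such that, at depth $p$:

1. if $f_G\equiv f_{G'}$, then $G$ and $G'$ are $\lfloor cp/n\rfloor$-equivalent;
2. if $f_{G,u}\equiv f_{G,u'}$, then $\omega(W\hat n_uW')=\omega(W\hat n_{u'}W')$ for all words $W,W'$ of total length at most $cp/n$.

*Proof.* Let $O$ be the measured observable. Mixed derivatives at $\boldsymbol\theta=0$ give

$$\omega(\operatorname{ad}_{B_1}\cdots\operatorname{ad}_{B_\ell}O)\tag{2}$$

for all $\ell\le p$ and $B_i\in\{H_G,H_M\}$. We claim that they also give (2) with the $B_i$ among the generators and $O=N$, for $\ell$ up to a constant times $p/n$. For MaxCut this follows from $\operatorname{ad}_JN=-\operatorname{ad}_NJ$.

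In the occupation model, $4H_G=\sum_{uv\in E}Z_uZ_v-F$ up to a scalar, where $F=\sum_v(d_v+2)Z_v$. The map $\mathsf a=\operatorname{ad}_{H_M}$ splits $Z_v$ into components with eigenvalues $\pm2$, and $Z_uZ_v$ into components with eigenvalues $0,\pm4$. Hence $\mathsf a^2(\mathsf a^2-16)H_G=12F$. Next,

$$\operatorname{ad}_F^{2j+1}H_M=-i\sum_v(2d_v+4)^{2j+1}X_v.$$

An odd polynomial equal to $1$ on $4,6,\dots,2n+2$ therefore produces $X$. The commutator $[X,H_M]$ produces $N$ up to a scalar. A quarter turn about the $y$ axis, which acts as a polynomial in $\mathsf a$, takes $\sum Z_uZ_v$ to $J$. So, up to scalars, the generators are Lie polynomials of degree $O(n)$ in $H_G,H_M$, with coefficients independent of the graph. This proves the claim, and its analogue for $O=\hat n_u$.

Say that $B$ has weight $j$ if $[N,B]=jB$. Split each generator into components of definite weight, called *letters*. A letter is a polynomial of degree at most two in $\operatorname{ad}_N$, applied to a generator. A *bracket* is a letter or an iterated commutator of letters.

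By the Jacobi identity, a bracket that contains $N$ or a letter of nonzero weight is a combination of terms $\operatorname{ad}_{B_1}\cdots\operatorname{ad}_{B_\ell}N$. Any other bracket is $0$ or the weight-zero part of $J$, and has expectation $0$. Thus $f_G$ determines $\omega$ on brackets.

Now consider a product $B_1\cdots B_q$ of brackets. If $B_q$ has weight at most $0$, then $B_q|\emptyset\rangle=\omega(B_q)|\emptyset\rangle$. Otherwise $\langle\emptyset|B_q=0$, and commuting $B_q$ to the left leaves products of $q-1$ brackets. By induction, this standard normal ordering expresses $\omega$ of a word as a universal polynomial in expectations of brackets of no greater length. Item 1 follows.

For item 2, add $\hat n_u$ as a letter of weight zero that occurs once. The brackets containing it are combinations of the operators in (2) with $O=\hat n_u$. ∎

**Lemma A.2.** Let $G,G'$ be $n^3$-equivalent. They have the same degree sequence and the same number of components. If $\delta_r(G)\ge n^\varepsilon$, then $\delta_r(G')\ge n^{\varepsilon/2}$.

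*Proof.* In the state $|\emptyset\rangle$, the $X_v$ are independent uniform signs. Hence

$$\omega(e^{i\gamma J}Z_Te^{-i\gamma J})=\mathbb E_x\prod_{w\notin T}\cos\big(2\gamma(Ax)_w\big),\tag{3}$$

where $x$ is a uniform sign vector on $T$, extended by zero. The sum of $Z_T$ over all $T$ of a given size is a polynomial in $N$. Size one gives $\sum_v\cos^{d_v}2\gamma$, and so the degrees. The projector onto $J=|E|$ has expectation $2^{b-n}$, where $b$ is the number of components.

Take $2\gamma=\pi/12$ and sum (3) over $1\le|T|\le r$. Each factor with $(Ax)_w\ne0$ lies in $[1/2,\cos(\pi/12)]$. So the sum lies between $2^{-4-\delta_r}$ and $n^4\cos(\pi/12)^{\delta_r-4}$. It is the same for both graphs, which gives $\delta_r(G')\ge\Omega(\delta_r(G))-O(\log n)$. ∎

### A.2 Isolated local fields

Let $V_{\rm odd}$ be the set of vertices of odd degree. Put $L_v=\mathcal N(v)\cup\{v\}$ for $v\in V_{\rm odd}$, and $L_v=\mathcal N(v)$ otherwise. Let $a_v$ be the indicator vector of $L_v$. The *field* of $S$ at $v$ is the integer

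$$h_v(S)=|S\cap L_v|-|L_v|/2,\qquad\text{so that}\qquad|S\triangle L_v|=|S|-2h_v(S).$$

In this subsection we assume

$$\delta_r(G)\ge n^\varepsilon+4.\tag{4}$$

Then every signed sum of between $1$ and $r$ vectors $a_v$, with distinct indices, has at least $n^\varepsilon$ nonzero entries.

Let $S$ contain each vertex independently with probability $\sigma\in[1/11,1/10]$, and let $z$ be its indicator vector. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every fixed $K$, uniformly in the graph and the sets involved.

**Lemma A.3.** Fix $\alpha>0$ and put $\Theta=n^{\varepsilon/4}$. For every nonempty $\mathcal Y\subseteq V$, w.o.p. fewer than $n^\alpha$ vertices $w\in\mathcal Y$ satisfy $h_w\ge\max_{\mathcal Y}h-\Theta$.

*Proof.* Fix $K$ and let $C_w$ be the event in question. Call $w$ *likely* if $\mathbb P(C_w)\ge n^{-K-1}$. With probability at least $1-n^{-K}$, no $C_w$ occurs for an unlikely $w$.

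For likely $w$, let $\xi^w=\mathbb E[z-\sigma\mathbf 1\mid C_w]$. Jensen's inequality and Hoeffding's lemma give $e^{\langle y,\xi^w\rangle}\le n^{K+1}e^{\|y\|^2/8}$ for all $y$. Taking $y=4\xi^w$ shows that $\|\xi^w\|=O(\sqrt{\log n})$.

*Step 1.* For likely $w\ne w'$ and $d=a_w-a_{w'}$, we claim

$$\langle d,\xi^w-\xi^{w'}\rangle\ge\|d\|/40.\tag{5}$$

Order the cube so that moving a coordinate of $z$ towards $a_w$ is an increase. Both $C_w$ and $U=\langle d,z-\sigma\mathbf 1\rangle$ are then increasing. Increasing functions of independent variables are nonnegatively correlated (Harris, 1960). Hence $\langle d,\xi^w\rangle\ge0$, and likewise $\langle-d,\xi^{w'}\rangle\ge0$.

By symmetry assume $\mathbb Eh_w\le\mathbb Eh_{w'}$. Then $U\ge-\Theta$ on $C_w$. Since $\|d\|\ge n^{\varepsilon/2}$, the Berry-Esseen theorem gives $\mathbb P(U\ge\|d\|/4)\ge1/8$. By Harris's inequality the same bound holds given $C_w$. Thus $\langle d,\xi^w\rangle\ge\|d\|/32-\Theta$, which proves (5).

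*Step 2.* Fix an integer $q$ and put $\rho=1/\log n$. For a tuple $\bar w=(w_1,\dots,w_q)$ of likely vertices, let $\zeta^{\bar w}=\sum_i\rho^i\xi^{w_i}$, so that $\|\zeta^{\bar w}\|=o(1)$. Let $D_{\bar w}$ be the event that

$$h_{w_i}-h_w\ge\langle d,\zeta^{\bar w}\rangle-\Theta-\|d\|^{3/4},\qquad d=a_{w_i}-a_w,$$

for all $i$ and all $w\in\mathcal Y\setminus\{w_i\}$.

These events are pairwise disjoint. Indeed, let $\bar w,\bar w'$ first differ at position $i$, and put $d=a_{w_i}-a_{w_i'}$. If both events held, adding two of their inequalities would give

$$\langle d,\zeta^{\bar w}-\zeta^{\bar w'}\rangle\le2\Theta+2\|d\|^{3/4}.$$

By (5), the left side is at least $\rho^i\|d\|(1/40-o(1))$, which is larger.

*Step 3.* Write $\zeta=\zeta^{\bar w}$, and let $\mathbb P_{\bar w}$ be the product measure with means $\sigma+\zeta_x$. Couple $z'\sim\mathbb P_{\bar w}$ with $z$ coordinatewise, so that $z_x'\neq z_x$ with probability $|\zeta_x|$. For $d$ as above, $\langle d,z'-z\rangle$ has mean $\langle d,\zeta\rangle$ and variance at most $\|d\|\|\zeta\|\le\|d\|$. By Bernstein's inequality, w.o.p. it is within $\|d\|^{3/4}$ of its mean. Therefore

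$$\mathbb P(C_{w_1}\cap\dots\cap C_{w_q})\le\mathbb P_{\bar w}(D_{\bar w})+n^{-q}.$$

The density of $\mathbb P_{\bar w}$ with respect to $\mathbb P$ is

$$g=\prod_x\Big(1+\frac{\zeta_x(z_x-\sigma)}{\sigma(1-\sigma)}\Big),\qquad\text{and}\qquad\mathbb Eg^{q+1}\le e^{O(\|\zeta\|^2)}\le2.$$

Splitting according to whether $g\le n$ gives $\mathbb P_{\bar w}(D_{\bar w})\le n\,\mathbb P(D_{\bar w})+2n^{-q}$.

Sum over $\bar w$ and use disjointness. The number of likely $w$ for which $C_w$ occurs has $q$-th moment at most $n+3$. Markov's inequality with $\alpha q\ge K+1$ finishes the proof. ∎

Call $w$ *isolated in* a set if it belongs to the set and $|h_w-h_{w'}|>20$ for every other member $w'$.

**Lemma A.4.** Let $\mathcal Y\subseteq V$ with $|\mathcal Y|\ge n^\varepsilon/2$. W.o.p.:

1. at least 100 vertices are isolated in $\mathcal Y\cap(S\triangle V_{\rm odd})$;
2. if $r=4$, at least 100 vertices are isolated in $\mathcal Y$.

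*Proof.* Fix $K$. Choose an integer $\kappa$ with $(\varepsilon/20)\log_3\kappa\ge K+2$. Then choose $\alpha>0$ so small that $k=\lceil n^\alpha\rceil$ satisfies $k^{10\kappa}\le n^{\varepsilon/100}$. Put $b=\lceil n^{\varepsilon/10}\rceil$.

*Step 1: a gap near the top.* Sort $\mathcal Y$ by decreasing field. Suppose the $k$-th and $k^3$-th fields differ by at most $\Theta$. Sample the members of $\mathcal Y$ at rate $1/k$, independently of $S$. With probability at least $1/4$, the sample misses the first $k-1$ vertices and contains at least $k$ of those ranked from $k$ to $k^3$. It then violates the conclusion of Lemma A.3.

So w.o.p. the supposition is false. In that case there is a set $T\subseteq\mathcal Y$, with $k\le|T|\le k^3$, whose fields exceed all other fields in $\mathcal Y$ by at least $\Theta/k^3\ge n^{\varepsilon/5}$.

*Step 2: reduction to a fixed set.* For each $T\subseteq\mathcal Y$ of such a size, fix a set $R(T)\supseteq T$ as follows. For every $2\kappa$-tuple from $T$, form the Venn diagram of the corresponding sets $L_w$. Include $b$ elements of each cell that has at least $b$ elements. Then $|R(T)|\le k^3+k^{6\kappa}4^\kappa b\le n^{\varepsilon/8}$.

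Let $\mathcal E_T$ be the event that $\min_Th>\max_{\mathcal Y\setminus T}h+20$, however $z$ is changed on $R(T)$. It depends only on the coordinates outside $R(T)$. By Step 1, w.o.p. some $\mathcal E_T$ holds. At most one holds for each size, so $\sum_T\mathbb P(\mathcal E_T)\le k^3$.

We may therefore fix $T$ and the coordinates outside $R(T)$. It suffices to prove both claims for $T$ in place of $\mathcal Y$, with conditional failure probability $O(n^{-K-1})$.

*Step 3: anticoncentration.* Let $d_1,\dots,d_\kappa$ be differences $a_w-a_{w'}$ with $w,w'\in T$, any two of which disagree in at least $n^\varepsilon$ coordinates. We claim that $(\langle d_i,z\rangle)_i$ takes any given value with probability $O(n^{-K-2})$.

The $d_i$ are constant on the cells of one of the above Venn diagrams. Its small cells cover fewer than $n^\varepsilon$ coordinates. So the matrix of values of the $d_i$ on the large cells has $\kappa$ distinct rows with entries in $\{0,\pm1\}$, and its rank $t$ is at least $\log_3\kappa$.

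Choose $t$ independent columns, and condition on everything except the $b$ selected coordinates in each of these cells. The vector $(\langle d_i,z\rangle)_i$ then determines $t$ independent $\mathrm{Bin}(b,\sigma)$ variables. Each value thus has probability $O(b^{-t/2})$, as claimed.

*Step 4: item 2.* When $r=4$, Step 3 applies to any $\kappa$ disjoint pairs from $T$. The probability that there are $\kappa$ disjoint pairs, each with fields within 20, is at most $k^{6\kappa}41^\kappa\,O(n^{-K-2})=O(n^{-K-1})$. In sorted order, the non-isolated vertices form runs of length at least two. So outside this event there are fewer than $3\kappa$ of them.

*Step 5: item 1.* Apply Step 3 to $d_i=a_{w_i}-a_{w_0}$ for distinct $w_0,\dots,w_\kappa\in T$. Except with probability $O(k^{7\kappa+3}n^{-K-2})=O(n^{-K-1})$, no interval of length $k^4$ contains $\kappa+1$ fields from $T$.

Sort $T$ by $h_w(S\setminus T)$, and cut it into clusters at all gaps larger than $k^3+20$. Outside the exceptional event, every cluster has at most $\kappa$ members. The clusters do not depend on $S\cap T$. Given such a clustering, each of its at least $k/\kappa$ clusters independently meets $S\triangle V_{\rm odd}$ in exactly one vertex with probability at least $\sigma^\kappa$. Such a vertex is isolated in $T\cap(S\triangle V_{\rm odd})$. The Chernoff bound completes the proof. ∎

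## Appendix B. Theory

### B.1 Proof of Theorem 4.1

The features are real analytic in $\boldsymbol\theta$, and there are finitely many graphs on $n$ vertices. It is therefore enough to prove the three conclusions when the features coincide as functions.

By Lemmas A.1 and A.2, in items 1 and 2 we may assume that $G,G'$ are $n^{C-2}$-equivalent, and that both satisfy (4) after $\varepsilon$ is replaced by $\varepsilon/3$. In item 2, both are connected and have the same number of edges.

**Labels.** The *label* $\Lambda(S)$ is the following list of integers in $[0,n]$:

- the size $|S|$;
- for each $|j|\le n$, the number of $v$ with $|S\triangle L_v|=|S|+j$;
- in the occupation model only, for each $|j|\le n$, the number of $v$ with $|S\triangle L_v\triangle\{v\}|=|S|+j$.

Define a Laurent polynomial by $\Phi_S(y)=\sum_{v\in V}y^{h_v(S)}$ in the MaxCut model, and by $\Phi_S(y)=\sum_{v\in S\triangle V_{\rm odd}}y^{h_v(S)}$ in the occupation model. It is a linear function of $\Lambda(S)$. In the second case, this follows from

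$$x\sum_vx^{|S\triangle L_v|-|S|}-\sum_vx^{|S\triangle L_v\triangle\{v\}|-|S|}=(x-x^{-1})\,\Phi_S(x^{-2}).$$

**Good sets.** Say that $S'$ is *near* $S$ if $|S\triangle S'|\le8$. Call $S$ *good* if the following hold.

- **(G1)** For all $u\ne v$, $|S\cap(L_u\triangle L_v)|\le|L_u\triangle L_v|/5$.
- **(G2)** If $S_1,\dots,S_4$ are near $S$, $|S_1\triangle S_2|+|S_3\triangle S_4|\le r$, and $\Lambda(S_1)-\Lambda(S_2)=\Lambda(S_3)-\Lambda(S_4)$, then $\mathbf 1_{S_1}-\mathbf 1_{S_2}=\mathbf 1_{S_3}-\mathbf 1_{S_4}$.

Taking $S_3=S_4$ shows that distinct sets near a good set have different labels whenever their distance is at most $r$.

**Lemma B.1.** A uniformly random set of size $s=2\lfloor n/20\rfloor$ is good w.o.p.

*Proof.* For $\sigma=s/n$, the random set of Appendix A.2 has size $s$ with probability at least $1/(n+1)$, so we may use that distribution. The Chernoff bound gives (G1).

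For (G2), fix the four vectors $\mathbf 1_{S_i}-\mathbf 1_S$, for which there are $n^{O(1)}$ choices. Their supports cover a set $F$ of at most 32 vertices. Suppose that

$$x=\mathbf 1_{S_1}-\mathbf 1_{S_2}-\mathbf 1_{S_3}+\mathbf 1_{S_4}\ne0,\qquad\|x\|_1\le r.$$

Then $|\operatorname{supp}Ax|\ge n^\varepsilon$. This is immediate if $x$ or $x/2$ has entries in $\{0,\pm1\}$. Otherwise $x$ has one or two odd entries, and $Ax$ modulo 2 is the indicator of a neighborhood or of the symmetric difference of two.

With signs $(\epsilon_i)=(+,-,-,+)$, put $q_w(y)=\sum_i\epsilon_iy^{h_w(S_i)-h_w(S)}$. This polynomial depends only on the four fixed vectors, and its exponents lie in $[-8,8]$. For $w\notin F$ we have $q_w'(1)=(Ax)_w$. So the fixed set $\mathcal Y=\{w\notin F:q_w\ne0\}$ has at least $n^\varepsilon/2$ members.

The sum $\sum_i\epsilon_i\Phi_{S_i}$ consists of the contributions of $F$ and of the terms $y^{h_w(S)}q_w(y)$. Here $w$ ranges over $\mathcal Y$ in the MaxCut model, and over $\mathcal Y\cap(S\triangle V_{\rm odd})$ in the occupation model. By Lemma A.4, w.o.p. 100 of these vertices are isolated. At most 64 of them have a field within 16 of the field of a vertex of $F$. The term of any remaining one cannot cancel. Hence $\sum_i\epsilon_i\Lambda(S_i)\ne0$, and a union bound proves (G2). ∎

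**Operators for the labels.** Define

$$Q=e^{i\pi J/4}(n-2N)e^{-i\pi J/4}=\sum_vK_v,\qquad K_v=(-i)^{d_v}Z_vX_{L_v}.$$

Each $K_v$ is a Hermitian unitary. Let $Q_j=\sum_tP_{t+j}QP_t$.

Let $S'$ be near a good set. By (G1), for $u\ne v$,

$$|S'\triangle L_u\triangle L_v|\ge|S'|+n^\varepsilon/2.\tag{6}$$

The operator $Q_j^\dagger Q_j$ preserves $N$, so by (6) only its terms $K_v^\dagger K_v=I$ survive on $|S'\rangle$. Therefore

$$Q_j^\dagger Q_j|S'\rangle=\#\{v:|S'\triangle L_v|=|S'|+j\}\,|S'\rangle.$$

In the occupation model, the same argument applies to $\frac12[X,Q]=\sum_vX_vK_v$, whose terms flip $L_v\triangle\{v\}$.

Thus each coordinate of $\Lambda$ is represented by a Hermitian polynomial $\hat\Lambda_j$ in the generators, of degree $O(n^2)$ and norm at most $n^2$. It satisfies $\hat\Lambda_j|S'\rangle=\Lambda_j(S')|S'\rangle$ whenever $S'$ is near a good set.

Let $\varphi(y)=n^{-3}\sum_{t=0}^{n^3-1}e^{2\pi ity/n^3}$, the usual phase estimation filter. It equals $1$ at $0$ and vanishes at integers with $0<|y|<n^3$. Parseval's identity gives

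$$\sum_{a=0}^{n^3-1}|\varphi(y-a)|^2=1\qquad(y\in\mathbb R).\tag{7}$$

For a prefix $\eta$ of a label, put $\Pi_\eta=\prod_j\varphi(\hat\Lambda_j-\eta_j)$, in a fixed order. On sets near a good set, both $\Pi_\eta$ and $\Pi_\eta^\dagger$ act as the indicator that the label begins with $\eta$.

**Operators for moves.** A *move* is a singleton in the occupation model, and an edge in the MaxCut model. Let $M=\sum_mX_m$, summed over moves, so that $M=X$ or $M=J$.

In the occupation model put $\Gamma=J$. In the MaxCut model put

$$\Gamma=\sum_{|t-t'|\le4}P_t\big(QJ^2Q-(n-8)J^2\big)P_{t'}.$$

On a set $S'$ near a good set, (6) removes the terms $K_uJ^2K_v$ with $u\ne v$. Moreover $\sum_vK_vX_TK_v=(n-2|T|)X_T$. Hence

$$\Gamma|S'\rangle=\sum_{e,e'\in E}(8-2|e\triangle e'|)\,|S'\triangle e\triangle e'\rangle,$$

and pairs of disjoint edges drop out.

In both models, therefore, $\Gamma|S'\rangle=\sum_T\gamma_T|S'\triangle T\rangle$ with integers $\gamma_T\ge0$ that vanish for $|T|>2$. For distinct moves $m,m'$ we have $\gamma_{m\triangle m'}\le8n$. This coefficient is positive exactly when the two vertices are adjacent (occupation model) or the two edges meet (MaxCut model).

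**A procedure that reads the graph.** To *measure* a Hermitian operator $B$ means to apply the measurement with Kraus operators $\varphi(B-a)$, $0\le a<n^3$. This is a valid measurement by (7). On an eigenvector with an integer eigenvalue in this range, it returns the eigenvalue and leaves the vector unchanged.

The following procedure is a device of the proof, and is not part of the encoding. We describe it together with its behavior on $|S\rangle$ for a good set $S$.

*Stage 1.* Measure every $\hat\Lambda_j$. This returns $\eta^0=\Lambda(S)$.

*Stage 2.* For a prefix $\eta$, let $W_\eta=\Pi_{\eta^0}M\Pi_\eta M\Pi_{\eta^0}$. By (G2), $S\triangle m\triangle m'$ has label $\eta^0$ only if $m=m'$. So $|S\rangle$ is an eigenvector of $W_\eta$ and of its adjoint. The eigenvalue is the number of moves $m$ for which $\Lambda(S\triangle m)$ begins with $\eta$.

Search the tree of prefixes by measuring the Hermitian parts of these operators. After $O(n^4)$ measurements we have the list $\eta^1,\eta^2,\dots$ of the labels $\Lambda(S\triangle m)$. They are distinct by (G2). Let $m_i$ be the move with label $\eta^i$.

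*Stage 3.* For $i\ne j$, let

$$W_{ij}=\Pi_{\eta^0}M\,\Pi_{\eta^j}\Gamma\,\Pi_{\eta^i}M\,\Pi_{\eta^0}.$$

A surviving term of $W_{ij}|S\rangle$ passes through $S\triangle m_i$, then through a set $S_1=S\triangle m_i\triangle T$ with $|T|\le2$ and label $\eta^j$. It ends at a set $S_2=S_1\triangle m$ with label $\eta^0$.

Apply (G2) with $S_3=S\triangle m_j$ and $S_4=S$. It shows that $m=m_j$, and that $S_2$ agrees with $S$ on $m_j$. Hence $m_j\subseteq m_i\triangle T$, and

$$|S\triangle S_2|=|m_i\triangle T|-|m_j|\le2.$$

A second use of (G2) gives $S_2=S$, so $T=m_i\triangle m_j$. Conversely, the term with this $T$ survives. Thus $W_{ij}|S\rangle=\gamma_{m_i\triangle m_j}|S\rangle$, and the same holds for the adjoint.

Measure the Hermitian part of each $W_{ij}$. Output the graph in which $i$ and $j$ are adjacent when the result is positive.

On every good set, the output is a copy of $G$ in the occupation model, and of its line graph in the MaxCut model. On other inputs, we stop the procedure with no output if it exceeds $n^5$ measurements. Its instructions do not depend on the graph.

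For a transcript $\tau$, let $V_\tau$ be the product of its Kraus operators. Then $\sum_\tau V_\tau^\dagger V_\tau=I$. For good $S$, one transcript has $V_\tau|S\rangle=|S\rangle$, and all others annihilate $|S\rangle$.

**Polynomial degree.** Call a graph-dependent operator of norm $2^{n^{O(1)}}$ *admissible* if, for each $t\ge n$, a single polynomial in the generators of degree $t^{O(1)}$ approximates it within $2^{-t}$ on all $n$-vertex graphs. Admissibility is preserved by:

- adjoints and products of $n^{O(1)}$ factors;
- sums of $2^{n^{O(1)}}$ terms with bounded coefficients;
- the map $B\mapsto e^{iB}$, for Hermitian $B$ of norm $n^{O(1)}$, by truncating the Taylor series.

The operators $\Pi_\eta$ and $V_\tau$ arise from a bounded number of rounds of these operations. They are therefore admissible, with absolute exponents.

Let $|\Psi\rangle$ be the normalized uniform superposition of the sets of size $s$. In the occupation model it is proportional to $P_sX^s|\emptyset\rangle$. In the MaxCut model, connectivity implies that projecting $|\emptyset\rangle$ onto $J=|E|$ gives the uniform superposition of even sets, and we then apply $P_s$. So $|\Psi\rangle=B_0|\emptyset\rangle$ for one admissible $B_0$ common to $G$ and $G'$.

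**Items 1 and 2.** Let $\mathcal F$ be the sum of $V_\tau^\dagger V_\tau$ over the transcripts whose output is isomorphic to $G$, or to its line graph in the MaxCut model. Then $0\le\mathcal F\le I$.

Suppose that $G'\not\cong G$. Connected graphs on more than four vertices are determined by their line graphs (Whitney, 1932). So in both models, Lemma B.1 shows that $\langle\Psi|\mathcal F|\Psi\rangle$ is $1-o(1)$ for $G$ and $o(1)$ for $G'$.

However, this number is $\omega(B_0^\dagger\mathcal FB_0)$, the expectation of an admissible operator. If the absolute constant $C$ is large enough, its values on $n^{C-2}$-equivalent graphs differ by at most $2^{1-n}$. This is a contradiction.

**Item 3.** Consider the transcripts $\tau$ that arise from good sets of $G$. Let $I(\tau)$ be the set of indices $i$ such that the output, rooted at $i$, is isomorphic to $(G,u)$. Let $s_i=\pm1$ be the first coordinate of $\eta^i-\eta^0$, and let $B_{\tau,i}=\Pi_{\eta^i}MV_\tau$. For $v\in V$, put

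$$\mathcal F_v=\sum_\tau\sum_{i\in I(\tau)}s_i\big(B_{\tau,i}^\dagger\hat n_vB_{\tau,i}-V_\tau^\dagger\hat n_vV_\tau\big).$$

Since $\sum_\tau V_\tau^\dagger V_\tau\le I$, we have $\|\mathcal F_v\|\le n(n^2+1)$.

If a good set $S$ has transcript $\tau$, then $B_{\tau,i}|S\rangle=|S\triangle m_i\rangle$. By (G2), different such sets have different images, so there are no cross terms. The contribution of $S$ to the term with index $i$ is $1$ if $m_i=\{v\}$, and $0$ otherwise.

By Lemma B.1, $\langle\Psi|\mathcal F_v|\Psi\rangle$ is therefore $1-o(1)$ if $v$ is in the orbit of $u$, and $o(1)$ otherwise. If $f_{G,u}\equiv f_{G,u'}$, then Lemma A.1(2) and admissibility show that the values for $v=u$ and $v=u'$ differ by $o(1)$. Hence $u'$ is in the orbit of $u$. ∎

### B.2 Proof of Theorem 4.2

As before, we may assume that the features coincide as functions.

**The parameters are determined.** Suppose $f_G\equiv f_{G'}$. By Lemmas A.1 and A.2, $G'$ is $k$-regular. If $c_3,c_4$ count triangles and four-cycles, then

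$$\omega(J^3)=6c_3,\qquad\omega(J^4)=3|E|^2-2|E|+24c_4.$$

So the two graphs have the same $\operatorname{tr}A^3$ and $\operatorname{tr}A^4$. For a $k$-regular graph, these traces determine the Frobenius norm of the difference between the two sides of (1). Hence $G'$ is strongly regular with the parameters of $G$.

It now suffices to show that $G$ is either vertex-transitive and determined by its parameters, or connected with $\delta_4(G)\ge n^{1/60}$. If $G$ or its complement is disconnected, it is a union of equal cliques or the complement of one, and the first alternative holds. Assume from now on that both are connected.

For $x$ as in Definition 3.1 with $r=4$, the entries of $Ax$ have modulus at most 4. Thus

$$|\operatorname{supp}Ax|\ge\|Ax\|^2/16.\tag{8}$$

If all eigenvalues have modulus at least $n^{1/100}$, then (8) gives the second alternative. This covers conference graphs, whose nontrivial eigenvalues are $(-1\pm\sqrt n)/2$. All other SRGs have integer eigenvalues.

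In the remaining case, one of $G$ and its complement, call it $H$, has least eigenvalue $-m$ for an integer $2\le m\le n^{1/100}+1$. Let $(n,k,\lambda,\mu)$ now be the parameters of $H$.

**The case $m=2$.** By Seidel (1968), a connected and co-connected SRG with least eigenvalue $-2$ and $n>28$ is a triangular graph or a square lattice graph. These are vertex-transitive, and $n$ and $\mu$ tell them apart. So the first alternative holds.

**The case $m\ge3$.** Neumaier (1979) proved that $\mu\le m^3(2m-3)$ for connected and co-connected SRGs with integer least eigenvalue $-m$. Since $H$ has diameter two, $k\ge\sqrt{n-1}$, and so $\mu=o(k)$. By (1),

$$\lambda-\mu=\frac{k-\mu}m-m\in\Big[0,\frac{k-\mu}3\Big].$$

A graph on at most four vertices has least eigenvalue at least $-2$. Hence

$$\|A_Hx\|^2\ge(k-\mu)\|x\|^2+(\lambda-\mu)\,x^TA_Hx\ge(k-\mu)/3,$$

and $\delta_4(H)=\Omega(\sqrt n)$ by (8). This settles the case $G=H$.

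If $G$ is the complement of $H$, then $A_Gx=(\mathbf 1^Tx)\mathbf 1-x-A_Hx$. When $\mathbf 1^Tx=0$, its support has size at least $\delta_4(H)-4$. Otherwise it has size at least $n-4k-4$. This is at least $n/2$, because $n-k-1=k(k-\lambda-1)/\mu$ forces $k=o(n)$. ∎

### B.3 Proof of Proposition 4.3

Let $H$ be a connected graph on $\ell$ vertices, with $\ell$ large. Choose a prime $q\equiv1\pmod4$ with $q^{1-\varepsilon}\ge100\,\ell^\varepsilon$ and $q=O(\ell^{\varepsilon/(1-\varepsilon)})$. Let $P$ be the Paley graph of order $q$. The Cartesian product $H\square P$ has $n=\ell q$ vertices, and $\ell=\Omega(n^{1-\varepsilon})$.

Restrict $Ax$ to a copy of $P$ that meets the support of $x$. The other copies affect at most three entries, and the eigenvalues of $P$ have modulus at least $(\sqrt q-1)/2$. By (8),

$$\delta_4(H\square P)\ge(\sqrt q-1)^2/64-3\ge q/100\ge n^\varepsilon.$$

For item 1, take connected non-isomorphic graphs $H,H'$ on $\ell$ vertices that require WL dimension $\Omega(\ell)$ (Cai et al., 1992). A winning strategy for Duplicator in the bijective pebble game lifts to the products by acting as the identity on $P$. The products are non-isomorphic, because connected graphs have unique Cartesian prime factorizations (Sabidussi, 1960).

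For item 2, follow Szegedy (2019) and take the circular and Möbius ladders on $\ell$ vertices. Exactly one of them is bipartite, so their products with $P$ have different least eigenvalues. Each layer enlarges the support of an observable by at most one step in the graph. For $p\le\ell/10$, every term of $f_G$ therefore has the value that it has on the product of the infinite ladder with $P$. The two products have the same number of terms of each type, so their features coincide. ∎
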